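\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\as}{\alpha_\star}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Characterizing the Exact Range of Stable Learning Rates\\ for Temporal Difference Learning under Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which constant learning rates make linear TD(0) stable on every Markov trajectory. Hu and Syed showed that the augmented first and second moments of the TD error follow a linear time-invariant system. They verified its stability condition for sufficiently small, problem-dependent learning rates. For discount factor $\gamma$ and features of norm at most one, we prove that this condition holds for every finite ergodic chain and every full-rank feature map if and only if $\alpha\le\as(\gamma)$. Here $\as=2/(1+3\gamma)$ for $\gamma\le1/\sqrt3$, and otherwise $\as$ is the positive root of $\gamma^2\alpha^2=(1-\gamma^2)(1-\alpha)$. The threshold does not involve the mixing time or the conditioning of the features. It behaves like $\sqrt{2(1-\gamma)}$ as $\gamma\to1$, whereas the IID threshold tends to $1$. Up to the threshold, every product of TD matrices along a trajectory has norm at most $2$, and moments of all orders converge linearly to exact limits. Beyond it, a problem with two features diverges almost surely. For $\alpha\le\as/2$ we also determine the worst-case spectral gap of the second moment dynamics up to absolute constants.
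\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \cite{sutton} is the basic method for policy evaluation in reinforcement learning. With linear function approximation and on-policy data, it converges when the learning rate decays suitably \cite{tvr}. It is often run with a constant learning rate $\alpha$ on a single trajectory, and then one must first decide how large $\alpha$ may be.

Hu and Syed \cite{husyed} approached this question through Markov jump linear systems (MJLS) \cite{costa}. Their main result, Theorem~2 with its Corollary~2, gives exact formulas for the first two moments of the TD error. It shows that these moments converge when a certain matrix $\cH_{22}$ has spectral radius below one. They checked this condition by a perturbation argument as $\alpha\to0$, and left its meaning for larger $\alpha$ open.

Finite sample analyses give explicit sufficient conditions. Bhandari, Russo and Singal \cite{bhandari} add a projection to the algorithm. The constant learning rate analyses without projection \cite{srikant,durmus,huo,mitra} require $\alpha$ to be small in terms of both mixing and conditioning. A representative condition \cite{mitra} is $\alpha\lesssim(1-\gamma)\omega/\tau$ up to logarithms, where $\tau$ is the mixing time and $\omega$ is the smallest eigenvalue of the feature covariance. Samsonov et al.\ \cite{samsonov} obtain an instance-independent rate, but under Markov noise they keep only about one sample in $\tau$. Lee and Orabona \cite{lee25,lee26} remove the dependence on $\omega$ by using vanishing learning rates, with either the horizon or the schedule depending on $\tau$. For IID samples the question was recently settled by Kobeissi and Berthier \cite{kobeissi}, who found the threshold $2/(1+\gamma)$ and left the Markov case for future work. We are not aware of an earlier result giving any positive constant learning rate, depending only on $\gamma$, at which unmodified TD(0) is stable on all Markov trajectories.

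Our main observation is that consecutive updates share a state, so the energy added by one update can be charged to the next. Summing a potential along an arbitrary sequence in this way goes back to Schapire and Warmuth \cite{schapire}, who proved worst-case loss bounds for a modified TD rule. For the unmodified rule we find a Lyapunov function that depends on the current state, and we prove that it loses nothing. Our contributions are the following.
\begin{enumerate}
\item We find the exact set $(0,\as(\gamma)]$ of learning rates for which the condition of \cite{husyed} holds on every TD(0) problem. For each larger rate we construct a problem that diverges almost surely (Theorem~\ref{thm:main}).
\item On this whole set we show that moments of every order converge linearly to exact limits, with no spectral hypothesis (Corollary~\ref{cor:limit}).
\item For every $\alpha<\as$ we bound the spectral radius of $\cH_{22}$ and the mean square error explicitly. For $\alpha\le\as/2$ the bound on the spectral gap is optimal up to an absolute constant (Theorem~\ref{thm:rate}).
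\end{enumerate}

The moment identities of \cite{husyed} hold for general linear stochastic approximation. Our results use the structure of on-policy TD(0), which is the algorithm treated in the corollaries of that paper.

\section{Background}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $\sigma(\cdot)$ for the spectral radius. The $\ell$-fold Kronecker power of $X$ is $X^{\otimes\ell}$, and $\diag(H_i)$ is the block diagonal matrix with blocks $H_i$. Time is a superscript on states and iterates and a subscript on scalars.

\subsection{Linear time-invariant systems}
We need one standard fact about linear time-invariant (LTI) systems; see \cite[Proposition 3]{husyed}.
\begin{prop}\label{prop:lti}
Let $x^{k+1}=\cH x^k+w^k$, where $\sigma(\cH)<1$ and $\norm{w^k-w^\infty}=O(\tilde\rho^k)$ with $\tilde\rho<1$. Then $\norm{x^k-(I-\cH)^{-1}w^\infty}=O(\rho^k)$ for every $\rho>\max\{\sigma(\cH),\tilde\rho\}$.
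\end{prop}

\subsection{Markov jump linear systems}
Let $\{z^k\}$ be a finite Markov chain with transition matrix $P=(p_{ij})$. Consider
\begin{equation}\label{eq:mjls}
\xi^{k+1}=H(z^k)\xi^k+\alpha b(z^k),
\end{equation}
with $\xi^0$ deterministic, and write $H_i=H(i)$ and $b_i=b(i)$. For $\ell\ge0$, let $q_\ell^k$ stack the vectors $\E[(\xi^k)^{\otimes\ell}\mathbf 1_{\{z^k=i\}}]$ over $i$. In particular $q_0^k$ is the law of $z^k$. By the Markov property, block $j$ of $q_\ell^{k+1}$ equals $\sum_ip_{ij}\E[(H_i\xi^k+\alpha b_i)^{\otimes\ell}\mathbf 1_{\{z^k=i\}}]$. Expanding the power gives constant matrices $\cH_{\ell t}$ such that
\begin{equation}\label{eq:moments}
q_\ell^{k+1}=\cH_{\ell\ell}\,q_\ell^k+\sum_{t<\ell}\cH_{\ell t}\,q_t^k,
\qquad \cH_{\ell\ell}=(P^\tp\otimes I)\diag(H_i^{\otimes\ell}).
\end{equation}
The cases $\ell=1,2$ form the LTI system of \cite[Theorem 2]{husyed}.

Let $\Phi_k=H(z^{k-1})\cdots H(z^0)$. Block $(j,i)$ of $(\cH_{\ell\ell})^k$ is $\E[\Phi_k^{\otimes\ell}\mathbf 1_{\{z^k=j\}}\mid z^0=i]$. Gelfand's formula therefore gives
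\begin{equation}\label{eq:gelfand}
\sigma(\cH_{\ell\ell})\le\limsup_{k\to\infty}\Big(\max_i\E\big[\norm{\Phi_k}^\ell\mid z^0=i\big]\Big)^{1/k},\qquad\text{with equality for }\ell=2.
\end{equation}
The equality follows from $\norm{\Phi_k}^2\le\vect(I)^\tp\Phi_k^{\otimes2}\vect(I)$.

\section{A dissipation perspective for TD learning}

Fix $\gamma\in(0,1)$. An \emph{instance} consists of the following data:
\begin{itemize}
\item a finite, irreducible, aperiodic chain $\{s^k\}$, with transition matrix $T$ and stationary law $\pi$;
\item features $\phi(s)\in\R^d$ with $\norm{\phi(s)}\le1$, such that $\Sigma=\sum_s\pi(s)\phi(s)\phi(s)^\tp$ has smallest eigenvalue $\omega>0$;
\item a reward function $r$.
\end{itemize}
We write $\E_s$ for expectation given $s^0=s$. The TD(0) iteration is
\[
\theta^{k+1}=\theta^k-\alpha\phi(s^k)\big((\phi(s^k)-\gamma\phi(s^{k+1}))^\tp\theta^k-r(s^k)\big).
\]
Let $\theta^*$ solve the projected Bellman equation. The error $\xi^k=\theta^k-\theta^*$ satisfies \eqref{eq:mjls} with $z^k=(s^k,s^{k+1})$, which is an irreducible and aperiodic chain on the pairs with $T(s,s')>0$. The coefficients are
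\[
H(s,s')=I-\alpha\phi(s)(\phi(s)-\gamma\phi(s'))^\tp,\qquad b(s,s')=\varepsilon(s,s')\phi(s),
\]
where $\varepsilon(s,s')=r(s)-(\phi(s)-\gamma\phi(s'))^\tp\theta^*$. The projected Bellman equation says that $b$ has stationary mean zero. Put $R=\max|\varepsilon|$.

Define the threshold $\as$ and an auxiliary constant $c$ by
\begin{equation}\label{eq:threshold}
(\as,\,c)=
\begin{cases}
\left(\dfrac{2}{1+3\gamma},\ \dfrac{\gamma(1+3\gamma)}{1+\gamma}\right), & \gamma\le1/\sqrt3,\\[3ex]
\left(\dfrac{2}{1+\sqrt{(1+3\gamma^2)/(1-\gamma^2)}},\ 1\right), & \gamma>1/\sqrt3.
\end{cases}
\end{equation}
In the second case $\as$ is the positive root of
\[
F(\alpha)=\gamma^2\alpha^2-(1-\gamma^2)(1-\alpha).
\]
From \eqref{eq:threshold} and the identity $\frac{1+3\gamma^2}{1-\gamma^2}-9\gamma^2=\frac{(1-3\gamma^2)^2}{1-\gamma^2}$, we have in both cases
\begin{equation}\label{eq:facts}
\as\le\frac2{1+3\gamma},\qquad \as\gamma\le\frac12,\qquad\gamma\le c\le1,\qquad\as c\le\sqrt3-1<\frac34 .
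\end{equation}

Mode-dependent quadratic Lyapunov functions are standard for MJLS \cite{costa}, and dissipation inequalities go back to Willems \cite{willems}. The function we use is
\[
V_s(x)=\norm x^2-\alpha c\,(\phi(s)^\tp x)^2 .
\]
For $\alpha\le\as$ it satisfies $\frac14\norm x^2\le V_s(x)\le\norm x^2$. The next lemma involves no probability.

\begin{lem}\label{lem:diss}
Let $0<\alpha\le\as$ and $\eta=1-\alpha/\as$. Given states $s,s'$ and $x\in\R^d$, write $H=H(s,s')$ and
\[
u=\phi(s)^\tp x,\qquad \delta=(\phi(s)-\gamma\phi(s'))^\tp x,\qquad v=\phi(s')^\tp Hx,\qquad\psi=\delta^2+c(1-\gamma)v^2 .
\]
Then
\begin{equation}\label{eq:diss}
V_{s'}(Hx)\le V_s(x)-\alpha\eta\psi\qquad\text{and}\qquad(1-\gamma)u^2\le\tfrac94\psi .
\end{equation}
Moreover, even when $\alpha=\as$, the equality $V_{s'}(Hx)=V_s(x)$ forces $u=\delta=0$.
\end{lem}

\begin{proof}
Let $\kappa=\phi(s)^\tp\phi(s')\in[-1,1]$ and $m=1+\alpha\gamma\kappa$. Since $Hx=x-\alpha\delta\phi(s)$, we have $v=\phi(s')^\tp x-\alpha\kappa\delta$, and hence
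\begin{equation}\label{eq:link}
u=\gamma v+m\delta .
\end{equation}
Also $\norm{Hx}^2\le\norm x^2-2\alpha u\delta+\alpha^2\delta^2$. Substituting \eqref{eq:link} gives
\[
V_s(x)-V_{s'}(Hx)\ge\alpha\big(2u\delta-\alpha\delta^2+cv^2-cu^2\big)=\alpha D(\alpha,m),
\]
where
\[
D(\alpha,m)=c(1-\gamma^2)v^2+2\gamma(1-cm)v\delta+(2m-cm^2-\alpha)\delta^2 .
\]
As a quadratic form in $(v,\delta)$, $D$ has a positive first coefficient and determinant
\begin{equation}\label{eq:det}
\Delta(\alpha,m)=(1-\gamma^2)(1-\alpha c)-(1-cm)^2 .
\end{equation}

We claim that $\Delta(\as,m)\ge0$ whenever $|m-1|\le\as\gamma$. For $\gamma>1/\sqrt3$ we have $\Delta\ge-F(\as)=0$. For $\gamma\le1/\sqrt3$ we have $\Delta=(1-\gamma)^2-(1-cm)^2$, and $cm$ lies between $\gamma$ and $\gamma(1+5\gamma)/(1+\gamma)$. The upper endpoint is at most $2-\gamma$ because $3\gamma^2\le1$. This proves the claim.

Now hold the numbers $v,\delta$ fixed. Then $D$ is concave in $(\alpha,m)$, and $(\alpha,m)=\eta\,(0,1)+(1-\eta)(\as,1+\as\gamma\kappa)$. The claim and $c\ge\gamma$ give
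\[
D(\alpha,m)\ge\eta D(0,1)=\eta\big(\delta^2+(1-c)(\delta+\gamma v)^2+(c-\gamma^2)v^2\big)\ge\eta\psi .
\]
This is the first inequality in \eqref{eq:diss}. For the second, apply Cauchy--Schwarz to \eqref{eq:link} and use $|m|\le3/2$:
\[
(1-\gamma)u^2\le\big(\gamma^2/c+(1-\gamma)m^2\big)\psi\le\tfrac94\psi .
\]

The equality statement follows from \eqref{eq:diss} if $\eta>0$, so let $\alpha=\as$. If $|\kappa|<1$, then $\Delta>0$ by strict concavity in $m$. Equality then forces $v=\delta=0$, and so $u=0$. If $|\kappa|=1$, then $\phi(s')=\kappa\phi(s)$ is a unit vector, and
\[
\delta=(1-\gamma\kappa)u,\qquad v=\kappa\big(1-\alpha(1-\gamma\kappa)\big)u,\qquad V_s(x)-V_{s'}(Hx)=(1-\alpha c)(u^2-v^2).
\]
By \eqref{eq:facts} we have $0<\alpha(1-\gamma\kappa)<2$, so equality again forces $u=\delta=0$.
\end{proof}

\begin{rem}[Assumptions]
The bound $\norm{\phi(s)}\le1$ is a normalization. Multiplying all features by $t$ has the same effect on $H$ as multiplying $\alpha$ by $t^2$. For general features the condition reads $\alpha\max_s\norm{\phi(s)}^2\le\as$.
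\end{rem}

\section{Stability under the IID assumption}

For comparison, we recall what happens when the pairs $z^k$ are drawn independently with law $\pi(s)T(s,s')$. Kobeissi and Berthier \cite{kobeissi} prove that averaged TD(0) converges in mean square for every $\alpha<2/(1+\gamma)$. They also give an example in which $\E\norm{\theta^k}^2\to\infty$ for $\alpha>2/(1+\gamma)$. The IID threshold for second moments thus exceeds $1$ for every $\gamma$.

No learning rate controls all moments in this model. Take two states with uniform transitions, zero reward, and scalar features $\gamma/2$ and $1$. Then $H(z^k)=1+\alpha\gamma^2/4$ with probability $1/4$. For any $\alpha>0$ and $\xi^0\ne0$, it follows that $\E|\xi^k|^\ell\to\infty$ once $\ell$ is large. Such divergence of high moments is known for linear stochastic approximation \cite{srikant}. Accordingly, the $\ell$-th moment bounds in \cite{samsonov} require $\alpha=O(1/\ell)$.

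\section{Stability under the Markov assumption}

On a trajectory both conclusions change. The threshold is smaller, and a single threshold serves for all moments.

\begin{thm}\label{thm:main}
Let $\gamma\in(0,1)$ and $\alpha>0$, and let $\as$ be given by \eqref{eq:threshold}.
\begin{enumerate}
\item[(a)] If $\alpha\le\as$, then for every instance we have $\norm{\Phi_k}\le2$ for all $k$ on every trajectory. Moreover,
\[
\sigma(\cH_{22})<1,\qquad\sigma(\cH_{11})\le\sigma(\cH_{22})^{1/2},\qquad\sigma(\cH_{\ell\ell})\le\sigma(\cH_{22})\quad\text{for all }\ell\ge2 .
\]
\item[(b)] If $\alpha>\as$, there is an instance with $d=2$ and $r=0$ for which $\sigma(\cH_{22})>1$. From a suitable initial condition, it satisfies $\liminf_k k^{-1}\log\norm{\theta^k-\theta^*}>0$ almost surely.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{lem:diss}, $V_{s^k}(\Phi_kx)$ is nonincreasing along every trajectory. Hence $\frac14\norm{\Phi_kx}^2\le\norm x^2$.

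By irreducibility there is an $n$ such that, from each state $s$, some path $s^0,\dots,s^n$ of positive probability visits every state before time $n$. Suppose $V_{s^k}(\Phi_kx)$ is constant along this path. Then $\delta=0$ at each step, so $\Phi_kx=x$ throughout. Also $u=0$ at each step, so $x$ is orthogonal to every feature, and $x=0$. Thus $\E_sV_{s^n}(\Phi_nx)<V_s(x)$ for all $x\neq0$.

By compactness of the unit sphere, there is $\lambda<1$ with $\E_sV_{s^n}(\Phi_nx)\le\lambda V_s(x)$ for all $s$ and $x$. The Markov property gives $\E_s\norm{\Phi_kx}^2\le4\lambda^{\lfloor k/n\rfloor}\norm x^2$. Conditioning on $z^0$ instead of $s^0$ costs only a constant factor, so \eqref{eq:gelfand} gives $\sigma(\cH_{22})<1$. The other two bounds follow from \eqref{eq:gelfand}, by Jensen's inequality for $\ell=1$ and by $\norm{\Phi_k}^\ell\le2^{\ell-2}\norm{\Phi_k}^2$ for $\ell\ge2$.

(b) The full proof is in Section~\ref{app:lower} of the supplementary material. It first finds scalar sequences that obey \eqref{eq:link} and gain energy overall. It then realizes them by features that lie close to a line in the plane.
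\end{proof}

\paragraph{Stability condition for TD learning.}
The condition $\sigma(\cH_{22})<1$ of \cite{husyed} holds for all instances exactly when $\alpha\le\as$. For $\gamma=0.9$, $0.99$ and $0.999$, the threshold is about $0.381$, $0.133$ and $0.044$. As $\gamma\to1$ we have $\as\sim\sqrt{2(1-\gamma)}$. This exceeds the earlier sufficient rate $(1-\gamma)\omega/\tau$ by a factor of order $\tau/(\omega\sqrt{1-\gamma})$. For $\as<\alpha<2/(1+\gamma)$, the instance in part (b) diverges on its own trajectory, although it is stable when its transitions are sampled independently. The threshold is a worst-case quantity, and a particular instance may tolerate a larger rate.

\paragraph{Exact limits for all moments.}
Part (a) removes the spectral hypothesis from \cite[Corollary 2]{husyed} and extends its exact limit to every order. Let $\tilde\rho<1$ satisfy $\norm{q_0^k-q_0^\infty}=O(\tilde\rho^k)$, where $q_0^\infty$ is the stationary law of $z^k$.

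\begin{cor}\label{cor:limit}
Let $0<\alpha\le\as$. For every instance and every $\ell\ge1$, the limit of $q_\ell^k$ exists and is given recursively by
\[
q_\ell^\infty=(I-\cH_{\ell\ell})^{-1}\sum_{t<\ell}\cH_{\ell t}\,q_t^\infty .
\]
We have $\norm{q_\ell^k-q_\ell^\infty}=O(\rho^k)$ for every $\rho>\max\{\sigma(\cH_{11}),\sigma(\cH_{22}),\tilde\rho\}$. This maximum is less than one and does not depend on $\ell$. In particular, $\E\norm{\theta^k-\theta^*}^2=(\mathbf 1^\tp\otimes\vect(I)^\tp)q_2^\infty+O(\rho^k)$.
\end{cor}
\begin{proof}
Apply Proposition~\ref{prop:lti} to \eqref{eq:moments} by induction on $\ell$, using Theorem~\ref{thm:main}(a).
\end{proof}

\paragraph{Convergence rate and mean square error.}
Mixing does not affect the threshold, but it does affect the rate. Let $\tau$ be the least $t\ge1$ with $\max_s\norm{T^t(s,\cdot)-\pi}_{\rm TV}\le1/4$. Then $\norm{T^j(s,\cdot)-\pi}_{\rm TV}\le2^{-\lfloor j/\tau\rfloor}$ for all $s$ and $j$ \cite[Section 4.5]{levin}. Define the \emph{excitation time} as the least integer $L\ge1$ such that
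\begin{equation}\label{eq:excite}
\sum_{j=0}^{L-1}\E_s\big[\phi(s^j)\phi(s^j)^\tp\big]\succeq\frac{L\omega}4I\qquad\text{for all }s .
\end{equation}
It is at most $2\tau\lceil\log_2(2/\omega)\rceil$, because each term with $j\ge\tau\lceil\log_2(2/\omega)\rceil$ is at least $(\omega/2)I$.

\begin{thm}\label{thm:rate}
Let $0<\alpha<\as$, let $\eta=1-\alpha/\as$, and let $L\ge1$ be an integer. Set
\[
K=\frac1{1-\gamma}+\alpha^2L^2,\qquad\nu=\frac{\alpha\eta\omega}{63K},\qquad B=\tau+\frac\alpha\eta\Big(\tau^2+\frac1{1-\gamma}\Big).
\]
\begin{enumerate}
\item[(a)] Every instance with excitation time at most $L$ has $\sigma(\cH_{22})\le e^{-\nu}$. For every initial law, all $k\ge0$ and all $\ell\ge2$,
\begin{align}
\E\norm{\xi^k}^2&\le10e^{-\nu k}\norm{\xi^0}^2+500\,\alpha^2R^2\Big(\frac B\nu+\frac{L^2}\omega\Big),\label{eq:mse}\\
\big(\E\norm{\xi^k}^\ell\big)^{1/\ell}&\le4e^{-\nu k/\ell}\norm{\xi^0}+\frac{8\ell\alpha R}\nu .\label{eq:lp}
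\end{align}
\item[(b)] Some instance with excitation time at most $L$ has $1-\sigma(\cH_{22})\le C\alpha\omega/K$, where $C$ is an absolute constant.
\end{enumerate}
\end{thm}
\begin{proof}
Part (a) is proved in Section~\ref{app:rate} of the supplementary material, and part (b) in Section~\ref{app:sharp}.
\end{proof}

For $\alpha\le\as/2$ the two parts match. Taking the infimum over instances with excitation time at most $L$, we obtain, up to absolute constants,
\[
\inf\frac{1-\sigma(\cH_{22})}{\omega}\asymp\min\Big\{\alpha(1-\gamma),\ \frac1{\alpha L^2}\Big\}.
\]
The perturbation analysis in \cite{husyed} describes a gap that is linear in $\alpha$. In the worst case this behavior lasts until $\alpha$ is of order $1/(L\sqrt{1-\gamma})$. Beyond that point the iteration remains stable, but a larger learning rate makes the worst-case convergence slower.

\paragraph{Algorithm design.}
The loss relative to the IID threshold comes from the factor $m$ in \eqref{eq:link}. Suppose the learning rate on the transition $(s,s')$ is changed to $\alpha/(1-\alpha\gamma\kappa)$. To the best of our recollection, this is the $\lambda=0$ case of the modified TD($\lambda$) rule in \cite{schapire}. The calculation leading to \eqref{eq:det} then holds with $\delta$ replaced by $\delta/(1-\alpha\gamma\kappa)$ and with $m=1$. Choosing $c=\gamma$ gives $\Delta=\gamma(1-\gamma)(2-\alpha(1+\gamma))$, so the matrix products stay bounded for all $\alpha\le2/(1+\gamma)$. Theorem~\ref{thm:main}(b) shows that some modification is necessary to reach this range.

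\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Perturbation analysis for nearly parallel features}

Both lower bounds use the same construction. Fix $0<\alpha<2/(1+\gamma)$, so that $\alpha\gamma<1$. A \emph{pattern} consists of real numbers $u_0,\dots,u_N$ with $u_0=u_N=0$, and signs $\kappa_0,\dots,\kappa_{N-1}\in\{\pm1\}$ with product $1$. Define
\begin{equation}\label{eq:J}
\delta_k=\frac{u_k-\gamma u_{k+1}}{1+\alpha\gamma\kappa_k},\qquad J=\sum_{k=0}^{N-1}\big(2u_k\delta_k-\alpha\delta_k^2\big).
\end{equation}
Extend the pattern by $u_{k+N}=-u_k$ and $\kappa_{k+N}=\kappa_k$, so that $\delta_{k+N}=-\delta_k$. Starting from $\chi_0=1$ and $y_0=0$, put
\[
\chi_{k+1}=\kappa_k\chi_k,\qquad y_{k+1}=y_k-\alpha\chi_k\delta_k,\qquad a_k=u_k-\chi_ky_k .
\]
The signs $\chi_k$ have period $N$, so $y_{2N}=0$. Hence all these sequences have period $2N$, and $a_0=0$.

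For $h>0$ we define a problem on the states $0,\dots,2N-1$, counted modulo $2N$. From $s\ne0$ the chain moves to $s+1$. From $0$ it moves to $1$ with probability $1/(2N)$ and otherwise stays. This chain is irreducible and aperiodic. The reward is zero, so $\theta^*=0$ and $\xi^k=\Phi_k\xi^0$. The features are
\[
\phi(s)=\frac{(ha_s,\ \chi_s)^\tp}{\sqrt{1+h^2a_s^2}} .
\]
We call a passage $0\to1\to\dots\to2N-1\to0$ a \emph{lap}. In this section, $O(\cdot)$ refers to $h\to0$ with $\alpha$, $\gamma$ and the pattern fixed.

\begin{lem}\label{lem:realize}
Let $h$ be sufficiently small, and start from $s^0=0$ and $\xi^0=(1,0)^\tp$. Whenever $s^k=0$, the iterate lies in the cone $\{x:x_1>0,\ |x_2|\le h^2x_1\}$. A step from $0$ to $0$ leaves its first coordinate unchanged. Each lap multiplies its first coordinate by $1-\alpha Jh^2+O(h^3)$, uniformly over laps and trajectories.
\end{lem}

\begin{proof}
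Let $M$ be the product of the matrices $H$ over one lap. Set $x^0=(1,0)^\tp$ and $x^{k+1}=H(k,k+1)x^k$. We show by induction that, for $k\le2N$,
\[
x^k=\big(1+O(h^2),\ hy_k+O(h^3)\big)^\tp .
\]
If this holds at $k$, then
\begin{align*}
\phi(k)^\tp x^k&=h(a_k+\chi_ky_k)+O(h^3)=hu_k+O(h^3),\\
\phi(k+1)^\tp x^k&=h(a_{k+1}+\chi_{k+1}y_k)+O(h^3)=h(u_{k+1}+\alpha\kappa_k\delta_k)+O(h^3).
\end{align*}
By \eqref{eq:J}, $(\phi(k)-\gamma\phi(k+1))^\tp x^k=h\delta_k+O(h^3)$. Thus $x^{k+1}=x^k-\alpha(h\delta_k+O(h^3))\phi(k)$, which completes the induction. Since $\phi(k)$ is a unit vector, we also get
\[
\norm{x^{k+1}}^2=\norm{x^k}^2-\alpha h^2(2u_k\delta_k-\alpha\delta_k^2)+O(h^4).
\]
Summing gives $\norm{x^{2N}}^2=1-2\alpha Jh^2+O(h^4)$. Because $y_{2N}=0$, it follows that
\[
M(1,0)^\tp=\big(1-\alpha Jh^2+O(h^4),\ O(h^3)\big)^\tp .
\]

At $h=0$ we have $M=\diag(1,\mu)$ with $\mu=\prod_{k<2N}(1-\alpha(1-\gamma\kappa_k))$. Here $|\mu|<1$ because $\alpha(1+\gamma)<2$. Since $M$ is smooth in $h$, we have $M(0,1)^\tp=(O(h),\mu+O(h))^\tp$. Uniformly in $|t|\le h^2$, therefore,
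\[
M(1,t)^\tp=\big(1-\alpha Jh^2+O(h^3),\ \mu t+O(h^3)\big)^\tp .
\]
This vector lies in the cone for small $h$, since $|\mu|<1$. Finally, $\phi(0)=(0,1)^\tp$ gives $H(0,0)=\diag(1,1-\alpha(1-\gamma))$. This matrix preserves the cone and the first coordinate.
\end{proof}

Times inside a lap are handled as follows. If $k'$ is the first visit to $0$ at or after time $k$, then $k'-k<2N$. Since $\norm{H}\le1+2\alpha$,
\begin{equation}\label{eq:between}
\norm{\xi^k}\ge(1+2\alpha)^{-2N}\norm{\xi^{k'}} .
\end{equation}

\section{Detailed proofs}

\subsection{A detailed proof for Theorem~\ref{thm:main}(b)}\label{app:lower}

We may assume $\as<\alpha<2/(1+\gamma)$. For a larger $\alpha$, take the example for some $\alpha'$ in this interval and multiply its features by $\sqrt{\alpha'/\alpha}$. We first find a pattern with $J<0$.

\paragraph{The case $\gamma\le1/\sqrt3$.}
Take the \emph{alternating pattern}: $N$ is even, every $\kappa_k$ is $-1$, and $u_k=(-1)^k$ for $0<k<N$. For $1\le k\le N-2$ we have $\delta_k=(1+\gamma)u_k/(1-\alpha\gamma)$, so
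\[
2u_k\delta_k-\alpha\delta_k^2=\frac{(1+\gamma)\big(2-\alpha(1+3\gamma)\big)}{(1-\alpha\gamma)^2}<0 .
\]
The two remaining terms of $J$ do not depend on $N$. Hence $J<0$ for large $N$.

\paragraph{The case $\gamma>1/\sqrt3$.}
The function $F$ increases on $(0,\infty)$, and $F((1-\gamma)/\gamma)=(1-\gamma)(1-3\gamma^2)/\gamma<0$. Since $F(\alpha)>0$, we get $1-\gamma<\alpha\gamma<1$. With $\beta=\alpha\gamma/(1-\gamma^2)$, this implies $|\beta-1|<\gamma\beta$. Define two-sided sequences by
\[
\kappa_k=1,\quad u_k=\Big(\frac{\gamma\beta}{1+\beta}\Big)^k\quad(k\ge0),\qquad\qquad
\kappa_k=-1,\quad u_k=\Big(\frac{\beta-1}{\gamma\beta}\Big)^{|k|}\quad(k<0).
\]
Then $u_k$ decays geometrically in both directions. For every $k$, the number $t_k=u_{k+1}/(\gamma\beta\kappa_k)$ satisfies $u_k=(1+\beta\kappa_k)t_k$. Hence $u_k-\gamma u_{k+1}=(1+\alpha\gamma\kappa_k)t_k$, and $t_k$ equals the number $\delta_k$ defined in \eqref{eq:J}. It follows that
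\[
2u_k\delta_k-\alpha\delta_k^2+u_{k+1}^2-u_k^2=\big(1-\alpha-(1-\gamma^2)\beta^2\big)\delta_k^2=-\frac{F(\alpha)}{1-\gamma^2}\,\delta_k^2 .
\]
Sum over $k\in\mathbb Z$. The terms $u_{k+1}^2-u_k^2$ cancel and $\delta_0\neq0$, so $\sum_k(2u_k\delta_k-\alpha\delta_k^2)<0$.

For fixed signs, this sum is a continuous function of $u\in\ell^2(\mathbb Z)$. It therefore stays negative if we set $u_k=0$ for $|k|\ge n$, with $n$ large and even, and recompute $\delta_k$. The product of $\kappa_{-n},\dots,\kappa_{n-1}$ is $1$. Shifting the indices gives a pattern with $N=2n$ and $J<0$.

\paragraph{Divergence.}
Apply Lemma~\ref{lem:realize} to a pattern with $J<0$. For small $h$, every lap multiplies the first coordinate by at least $1+\alpha|J|h^2/2$. In particular some $a_s$ is nonzero. Together with $\phi(0)=(0,1)^\tp$, this shows that the features span $\R^2$, so the problem is an instance.

The times between completed laps are IID with mean $4N-1$. By the strong law of large numbers, the number of laps completed by time $k$ is almost surely $(1+o(1))k/(4N-1)$. With \eqref{eq:between}, this gives a constant $\zeta>0$ such that almost surely $\norm{\xi^k}\ge e^{\zeta k}$ for all large $k$. Then $\E\norm{\Phi_k\xi^0}^2\ge e^{2\zeta k}/2$ for large $k$, and \eqref{eq:gelfand} gives $\sigma(\cH_{22})>1$. \qed

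\subsection{A detailed proof for Theorem~\ref{thm:rate}(a)}\label{app:rate}

We combine Lemma~\ref{lem:diss} with two known devices. The Poisson equation handles the additive noise \cite{bmp,lee26}. A window argument of the kind used for adaptive filters \cite{guo} turns dissipation into contraction.

The claimed bounds weaken as $L$ grows, so we may take $L$ to be the excitation time. Let $u_k,\delta_k,v_k,\psi_k,\kappa_k$ be the quantities of Lemma~\ref{lem:diss} and its proof for $(s,s',x)=(s^k,s^{k+1},\xi^k)$. Write $\phi_k=\phi(s^k)$ and $\varepsilon_k=\varepsilon(z^k)$. Then
\begin{equation}\label{eq:move}
\norm{\xi^{k+1}-\xi^k}\le\alpha(|\delta_k|+R).
\end{equation}

\paragraph{One step.}
Let $g(s)=\sum_{j\ge0}\E_sb(z^j)$. Since $b$ has stationary mean zero, $\norm{g(s)}\le2R\sum_j2^{-\lfloor j/\tau\rfloor}=4\tau R$. Also $g(s)=\E_s[b(z^0)+g(s^1)]$. Define
\[
W_k=V_{s^k}(\xi^k)+2\alpha g(s^k)^\tp\xi^k+128\alpha^2\tau^2R^2 .
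\]
The inequality $8\alpha\tau R\norm x\le\frac18\norm x^2+128\alpha^2\tau^2R^2$ gives
\begin{equation}\label{eq:W}
\tfrac18\norm{\xi^k}^2\le W_k\le\tfrac98\norm{\xi^k}^2+256\alpha^2\tau^2R^2 .
\end{equation}
Expand $V_{s^{k+1}}$ at $\xi^{k+1}=H(z^k)\xi^k+\alpha\varepsilon_k\phi_k$ and apply Lemma~\ref{lem:diss}:
\begin{align*}
V_{s^{k+1}}(\xi^{k+1})&=V_{s^{k+1}}(H(z^k)\xi^k)+2\alpha\varepsilon_k\big(u_k-\alpha\norm{\phi_k}^2\delta_k-\alpha c\kappa_kv_k\big)+\alpha^2\varepsilon_k^2V_{s^{k+1}}(\phi_k)\\
&\le V_{s^k}(\xi^k)-\alpha\eta\psi_k+2\alpha b(z^k)^\tp\xi^k+2\alpha^2R(|\delta_k|+c|v_k|)+\alpha^2R^2 .
\end{align*}
By \eqref{eq:move},
\[
2\alpha g(s^{k+1})^\tp\xi^{k+1}\le2\alpha g(s^{k+1})^\tp\xi^k+8\alpha^2\tau R(|\delta_k|+R).
\]
The iterate $\xi^k$ is determined by $s^0,\dots,s^k$. Given these states, $b(z^k)+g(s^{k+1})$ has mean $g(s^k)$. Adding the last two inequalities and taking expectations yields
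\[
\E W_{k+1}\le\E W_k+\E\big[-\alpha\eta\psi_k+10\alpha^2\tau R|\delta_k|+2\alpha^2Rc|v_k|\big]+9\alpha^2\tau R^2 .
\]
Young's inequality and $c\le1$ give
\[
10\alpha^2\tau R|\delta_k|\le\frac{\alpha\eta}2\delta_k^2+\frac{50\alpha^3\tau^2R^2}\eta,\qquad
2\alpha^2Rc|v_k|\le\frac{\alpha\eta}2c(1-\gamma)v_k^2+\frac{2\alpha^3R^2}{\eta(1-\gamma)} .
\]
Therefore
\begin{equation}\label{eq:drift}
\E W_{k+1}\le\E W_k-\frac{\alpha\eta}2\E\psi_k+50\alpha^2R^2B .
\end{equation}

\paragraph{One window.}
Let $\Psi_k=\sum_{j<L}\psi_{k+j}$. For $0\le j<L$, \eqref{eq:move} gives $|\phi_{k+j}^\tp\xi^k|\le|u_{k+j}|+\alpha\sum_{i<j}|\delta_{k+i}|+\alpha jR$. Hence
\[
(\phi_{k+j}^\tp\xi^k)^2\le3u_{k+j}^2+3\alpha^2j\Psi_k+3\alpha^2j^2R^2 .
\]
Sum over $j$ and use the second inequality of \eqref{eq:diss}. The result is
\[
\sum_{j<L}(\phi_{k+j}^\tp\xi^k)^2\le\Big(\frac{27}{4(1-\gamma)}+\frac32\alpha^2L^2\Big)\Psi_k+\alpha^2L^3R^2\le7K\Psi_k+\alpha^2L^3R^2 .
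\]
By the Markov property and \eqref{eq:excite}, the left side has expectation at least $\frac{L\omega}4\E\norm{\xi^k}^2$. This is a lower bound on $\E\Psi_k$. Summing \eqref{eq:drift} over the window and inserting it gives
\[
\E W_{k+L}\le\E W_k-\frac98\nu L\,\E\norm{\xi^k}^2+\nu L\,\alpha^2R^2\Big(\frac{9L^2}{2\omega}+\frac{50B}\nu\Big).
\]
By \eqref{eq:W} we conclude that
\begin{equation}\label{eq:window}
\E W_{k+L}\le(1-\nu L)\E W_k+\nu L\,\Gamma,\qquad\Gamma=\alpha^2R^2\Big(256\tau^2+\frac{9L^2}{2\omega}+\frac{50B}\nu\Big).
\end{equation}

\paragraph{Iteration.}
Since $\eta,\omega\le1$ and $K\ge\max\{1,2\alpha L\}$, we have $\nu L\le1/126$ and $B/\nu\ge63\tau^2$. Write $k=nL+j$ with $0\le j<L$. Apply \eqref{eq:window} $n$ times and then \eqref{eq:drift} $j$ times:
\[
\E W_k\le(1-\nu L)^n\E W_0+\Gamma+50L\alpha^2R^2B .
\]
We have $(1-\nu L)^n\le\min\{1,\,1.01e^{-\nu k}\}$ and $50L\le1/\nu$. Thus \eqref{eq:W} gives
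\[
\E\norm{\xi^k}^2\le10e^{-\nu k}\norm{\xi^0}^2+8\alpha^2R^2\Big(512\tau^2+\frac{9L^2}{2\omega}+\frac{51B}\nu\Big).
\]
This implies \eqref{eq:mse}, because $512\tau^2\le9B/\nu$.

The matrices $\Phi_k$ do not depend on the reward. Taking $r=0$ in \eqref{eq:mse} gives $\E_s\norm{\Phi_kx}^2\le10e^{-\nu k}\norm x^2$. By \eqref{eq:gelfand}, $\sigma(\cH_{22})\le e^{-\nu}$. Since $\norm{\Phi_k}\le2$, we also get $\E_s\norm{\Phi_kx}^\ell\le4^\ell e^{-\nu k}\norm x^\ell$ for $\ell\ge2$. Finally,
\[
\xi^k=\Phi_k\xi^0+\alpha\sum_{j<k}H(z^{k-1})\cdots H(z^{j+1})\,b(z^j).
\]
Condition the $j$-th term on $s^0,\dots,s^{j+1}$. Its $L^\ell$ norm is at most $4\alpha Re^{-\nu(k-1-j)/\ell}$. Minkowski's inequality and $\sum_{i\ge0}e^{-\nu i/\ell}\le2\ell/\nu$ now give \eqref{eq:lp}. \qed

\subsection{A detailed proof for Theorem~\ref{thm:rate}(b)}\label{app:sharp}

Suppose first that $\alpha^2L^2\le10^4/(1-\gamma)$. Take a single state with $\phi=1$. It has $\omega=1$, excitation time $1$, and $\sigma(\cH_{22})=(1-\alpha(1-\gamma))^2$. Thus $1-\sigma(\cH_{22})\le2\alpha(1-\gamma)\le C\alpha/K$.

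Otherwise $L>50$ and $K\le2\alpha^2L^2$. Put $N=2\lfloor L/48\rfloor$, so that $L/48\le N\le L/24$. We apply Lemma~\ref{lem:realize} to the alternating pattern of length $N$. The stationary law is $\pi(0)=2N/(4N-1)\ge1/2$ and $\pi(s)=1/(4N-1)$ for $s\neq0$.

\paragraph{Excitation time.}
From any state the chain can reach $0$ and stay there until time $2N$. Hence $T^{2N}(s,0)\ge(1-\frac1{2N})^{2N}\ge\frac14$. By Doeblin's bound, $\norm{T^t(s,\cdot)-\pi}_{\rm TV}\le(3/4)^5<1/4$ for $t\ge10N$, and so $T^t(s,0)\ge\pi(0)/2$. For $0<i<2N$ we have $T^{t+i}(s,i)=T^t(s,0)/(2N)$. Therefore $T^t(s,\cdot)\ge\pi/2$ entrywise for all $t\ge12N$. Summing over $12N\le t<24N$ shows that the excitation time is at most $24N\le L$.

\paragraph{Feature covariance.}
Here $\chi_k=(-1)^k$, and $\chi_ku_k=1$ for $0<k<N$. Since $\alpha\gamma\le1/2$, for $0\le k<N$ we have
\begin{equation}\label{eq:alt}
\chi_k\delta_k=\frac{\chi_ku_k+\gamma\chi_{k+1}u_{k+1}}{1-\alpha\gamma}\in[\chi_ku_k,\,4].
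\end{equation}
Using $\alpha\le2$, it follows that $\chi_ka_k=1-y_k\ge1+\alpha(k-1)\ge\alpha k/2$ for $0<k<N$. Thus $\chi a\ge\alpha N/4$ on the states $N/2\le k<N$, whose total mass is at least $1/8$. Also $\chi a=0$ at state $0$, whose mass is at least $1/2$. Hence $\Var_\pi(\chi a)\ge\alpha^2N^2/256$.

The matrix $\Sigma$ has trace $1$ and determinant $h^2\Var_\pi(\chi a)+O(h^4)$. For small $h$ we obtain
\[
\omega\ge\det\Sigma\ge\alpha^2N^2h^2/300 .
\]

\paragraph{Spectral radius.}
By \eqref{eq:alt}, $J\le8N$. For small $h$, each lap therefore multiplies the first coordinate by at least $1-9\alpha Nh^2$. A lap takes $2N$ steps. By \eqref{eq:between}, on every trajectory $\norm{\xi^k}$ is at least a positive constant times $(1-9\alpha Nh^2)^{k/(2N)}$. Then \eqref{eq:gelfand} gives $\sigma(\cH_{22})\ge(1-9\alpha Nh^2)^{1/N}\ge1-10\alpha h^2$ for small $h$. Consequently,
\[
1-\sigma(\cH_{22})\le\frac{3000\,\omega}{\alpha N^2}\le\frac{3000\cdot48^2\,\omega}{\alpha L^2}\le\frac{C\alpha\omega}K .
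\]
This completes the proof. \qed

\section{Connections to existing finite sample bounds}

Take $L=2\tau\lceil\log_2(2/\omega)\rceil$, and suppose $\alpha\le\min\{\as/2,\ \tau/L^2,\ \tau(1-\gamma)\}$. Then $K\le2/(1-\gamma)$ and $B\le5\tau$. For an absolute constant $C$, the bound \eqref{eq:mse} becomes
\[
\E\norm{\theta^k-\theta^*}^2\le10e^{-\alpha(1-\gamma)\omega k/252}\norm{\theta^0-\theta^*}^2+\frac{C\alpha\tau R^2}{(1-\gamma)\omega}.
\]
This has the same form as the bounds in \cite{bhandari} and \cite{mitra}. The first of these uses a projection, and the second requires a learning rate proportional to $\omega$. Here there is no projection, and the admissible learning rate depends on $\omega$ only through a logarithm.

Our optimality claims concern the threshold and the worst-case spectral gap. We do not claim that the steady-state terms in \eqref{eq:mse} and \eqref{eq:lp} are optimal. For a given instance, Corollary~\ref{cor:limit} provides the exact limiting moments.

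\end{document}
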